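# Pricing Data for Many Competing Buyers: Equilibrium, Trading Thresholds and the Value of a Dataset in a Betting Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset can be sold many times, but each copy creates a competitor for its owner and for the other buyers. Casaburi, Piccioli and Vivo derived the price range for one copy in a game where $N$ players bet on a binary outcome and the uninformed are unaware of the informed. We extend their result to any number of buyers and any number $K$ of outcomes. The symmetric subjective equilibrium is unique, also under volatility aversion, apart from ties of a volatility-neutral seller. For volatility-neutral players we obtain three pricing results. With two outcomes, we find for every $N$ the exact condition under which the whole dataset can be sold to a given number of buyers. For fixed beliefs and large $N$, we determine up to $O(1)$ how many buyers can share the whole dataset, and we give a sharp Hellinger-type ceiling on the gains from any sale. Finally, we let all players be aware Bayesians, with compulsory entry and a seller who commits to a disclosure rule. Let the public and private strings have lengths $R<R_1$, and put $\varepsilon^2=1/(R+K)-1/(R_1+K)$. If $R\to\infty$ and $N\varepsilon^2\to\infty$, with $K$ fixed and the public probabilities bounded away from zero, the optimal gains from trade are asymptotic to $(K-1)N\varepsilon^2/4$. One explicit scheme attains this value in every equilibrium.

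**Keywords:** information pricing, game theory, parimutuel betting

## I. Introduction

The price of a physical good reflects the fact that only one person can have it. Data can be handed to many people at no cost. What limits its sale is the advantage it confers, which shrinks as it spreads. To value a dataset, one must therefore determine how many buyers it can support and what each of them should receive.

Casaburi, Piccioli and Vivo [1], building on Ref. [2], introduced a game in which such questions are precise. Players bet on a coin, the winners split the pot, and one player holds a longer record of past tosses. The authors compute the equilibrium before and after she sells part of this record to one rival, and they obtain a price range from the two changes in utility. They explore the sign of the gains from trade numerically, and they check the uniqueness of a volatility-averse buyer's equilibrium numerically as well. More buyers, more outcomes, unequal volatility aversion and aware opponents are among the extensions they propose.

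In this paper we treat these four extensions under the same pricing principle. Theorem 1 establishes uniqueness of the symmetric equilibrium, up to ties of a volatility-neutral seller. The other results concern volatility-neutral players. Theorem 2 identifies a cause of the "blessing of ignorance" observed in [1], and it decides exactly when the whole dataset can be sold in the binary game. Theorem 3 prices sales in large markets, where the gains from trade can be of order $N$, against order one for a single buyer. Theorem 4 removes the unawareness assumption. For long public records and sufficiently large markets, it assigns the dataset a value that depends, to leading order, only on $N$, $K$ and the two string lengths.

## II. The Model

Each of $N\ge3$ players pays one unit and bets on one of $K\ge2$ outcomes. Correct bettors share the pot equally, and the stakes are returned if there are none. As in [1], entry is not a choice. We assume the following.

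- **(A1)** Everyone sees a public string of $R$ past outcomes. The seller holds an extension of length $R_1>R$. Players treat outcomes as i.i.d., with a uniform prior on their law. A string of length $R'$ with $H_w$ occurrences of $w$ thus gives the belief $(H_w+1)/(R'+K)$. We write $\rho$ for the public belief and $\sigma$ for the seller's.
- **(A2)** A *sale* gives nested substrings, each extending the public one, to $m-1$ buyers, where $2\le m\le N-1$. The other $N-m$ players are *outsiders*. Players who then hold the same string form a *level* and share a volatility aversion $\lambda\ge0$, which may vary between levels.
- **(A3)** A player perceives less informed players correctly and takes all the others to be copies of herself.
- **(A4)** She plays a symmetric Nash equilibrium of the game among these copies, with the less informed players held at their actual strategies.

For $K=2$, $m=2$ and a common $\lambda$, this is the model of [1]. In a *full sale*, every buyer receives the whole string. The seller then belongs to the buyers' level and uses their strategy. This fixes her choice when she is indifferent, a tie that [1] breaks in favor of Tails.

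We address two questions.

**Q1. Which sales are mutually beneficial?**

**Q2. How much can the dataset earn in total?**

### A. Utility functions and Nash equilibrium

Let $v_w$ be a player's expected payoff given the outcome $w$. If her string has length $R'$ and gives the belief $\tau$, her utility is

$$
\mathcal U=\bar v-\kappa\sum_w\tau_w(v_w-\bar v)^2,\qquad \bar v=\sum_w\tau_wv_w,\qquad \kappa=\frac{\lambda}{R'+K+1}. \tag{1}
$$

The penalty is $\lambda$ times the variance of her expected gain under the Dirichlet posterior. For $K=2$ it is the penalty used in [1]. A player with $\lambda=0$ is *volatility-neutral*. Players with only the public string perceive a fully symmetric game, and we denote their strategy by $p$.

### B. Fair price of data

We evaluate all utilities with the seller's posterior, call the seller player 1, and set

$$
\Psi_{\min}=\mathcal U_1^{\rm pre}-\mathcal U_1^{\rm post},\qquad 
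\Psi_{\max}=\sum_{\text{buyers }i}\left(\mathcal U_i^{\rm post}-\mathcal U_i^{\rm pre}\right). \tag{2}
$$

Here "pre" means that no sale takes place. Following [1], a sale is *feasible* if $\Psi_{\max}>0$ and $\Psi_{\min}\le\Psi_{\max}$. The game is zero-sum, so for volatility-neutral players the gains from trade are

$$
S:=\Psi_{\max}-\Psi_{\min}=\sum_{\text{outsiders }i}\left(\mathcal U_i^{\rm pre}-\mathcal U_i^{\rm post}\right). \tag{3}
$$

This is the seller's net profit when she charges $\Psi_{\max}$ in total.

## III. Results

The common tools are in Section V, and Theorems 1–4 are proved in Appendices A–D respectively.

### A. Volatility-averse players

**Theorem 1.** *Assume (A1)–(A4), with any $N\ge3$, any $K\ge2$, any number of levels and any aversions $\lambda\ge0$. Each level has exactly one symmetric equilibrium, except that a volatility-neutral seller alone at her level may have several best responses. The strategy $p$ does not depend on $\lambda$.*

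In particular, both price bounds are uniquely determined when the seller is volatility-averse. The case $K=m=2$ proves the uniqueness tested numerically in Appendix B of [1].

### B. Volatility-neutral players

**The blessing of ignorance and the exact trading threshold.** When $K=2$, we identify beliefs and strategies with their probability of Heads and put $r=1-p$. By Appendix A of [1], $p\in\{0,1\}$ if $\rho\notin(1/N,1-1/N)$. Otherwise $p\in(0,1)$ solves $\rho=(p-p^N)/(1-p^N-r^N)$. For $1\le j\le N-1$, define

$$
a_j=\frac{j}{N-j}\left(\mathbb E\,\frac{N}{j+\mathrm{Bin}(N-j,p)}-1\right),\qquad b_j=\frac{j\,(1-p^{N-j})}{N-j}. \tag{4}
$$

**Theorem 2.** *Assume (A1)–(A4) and volatility-neutral players.*

*(a) Suppose a player's equilibrium strategy gives positive probability to every outcome. Then her utility in the game she perceives is negative, unless all her opponents in that game use the same strategy.*

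*(b) Let $K=2$ and $\sigma>\rho$, and consider a full sale to $m-1$ buyers. If $\rho\notin(1/N,1-1/N)$, the sale is infeasible. Otherwise it is feasible if and only if*

$$
\frac{\sigma}{1-\sigma}\ \ge\ \frac{b_m-b_1}{a_m-a_1}, \tag{5}
$$

*the right-hand side increases with $m$, and the outsiders have positive utility after the sale if and only if $\sigma/(1-\sigma)<b_m/a_m$.*

The case $\sigma<\rho$ follows by exchanging the outcomes. For one buyer, condition (5) reads

$$
\frac{\sigma}{1-\sigma}\ \ge\ \frac{p^2\left[N-2(N-1)p^{N-2}+(N-2)p^{N-1}\right]}{r(Np-2)+r^N\left[2+(N-2)p\right]}. \tag{6}
$$

For $\rho=1/2$ and $\sigma=3/5$, this becomes $N-12+(18N+4)2^{-N}\ge0$, that is, $N\ge12$. Figure 3 of [1] shows the same threshold for a partial sale with the mirror-image seller belief.

Enlarging the market can also destroy a trade. Take $\rho=37/58$ and $\sigma=3/4$. For $N=3$ we have $p=53/58$, and the right-hand side of (6) is $121/53<3$. For $N=4$ we have $p=3/4$, and it is $47/15>3$. The sale is thus feasible with three players and infeasible with four. By the next theorem, it is feasible again for all large $N$.

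**Market size and the value of a given dataset.** For $\theta\in(0,1)$ and a belief $\tau$, define

$$
x^*_w(\theta,\tau)=\max\{(1-\theta)\rho_w,\ \tau_w/\Lambda\}, \tag{7}
$$

where $\Lambda>0$ is the unique number for which these entries sum to one. With $y_+=\max\{y,0\}$, define also

$$
D(\sigma\|\rho)=\max_{0\le s\le1}\Big[\sum_w\big(\sqrt{\sigma_w}-s\sqrt{\rho_w}\big)_+^2-(1-s)^2\Big]. \tag{8}
$$

**Theorem 3.** *Assume (A1)–(A4) and volatility-neutral players. Fix $K$ and beliefs $\rho\ne\sigma$ with positive entries. The error terms below are uniform in $m$ as $N\to\infty$.*

*(a) Suppose all buyers receive the same string, giving a fixed belief $\tau$ with positive entries. With $\theta=m/N$ and $x^*=x^*(\theta,\tau)$,*

$$
\Psi_{\min}=\max_w\frac{\sigma_w}{\rho_w}-\max_w\frac{\sigma_w}{x_w^*}+O(1/N),\qquad
S=N(1-\theta)\Big(1-\sum_w\frac{\sigma_w\rho_w}{x^*_w}\Big)+O(1). \tag{9}
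$$

*(b) Let $\theta_c=1-\min_w\sigma_w/\rho_w$. There is a constant $C$ such that, for large $N$, a full sale is feasible whenever $2\le m\le N\theta_c-C$. Whenever $m\ge N\theta_c+C$, it is infeasible and leaves every informed player with negative utility.*

*(c) For every $N$, every sale with any number of levels satisfies $S\le ND(\sigma\|p)+K$. Hence*

$$
S\le ND(\sigma\|\rho)+O(1).
$$

*The maximizer $s^*$ in (8) is unique, and $D(\sigma\|\rho)>0$. The last bound is attained up to $O(1)$ when $m=\lfloor N(1-s^*)\rfloor$ and all buyers receive one string whose belief is within $O(1/N)$ of $\tau^*$, where $\tau_w^*\propto\sqrt{\sigma_w\rho_w}$. For $K=2$ and $\sigma>\rho$, a full sale with this $m$ also attains it, and*

$$
D(\sigma\|\rho)=\frac{(\sqrt\sigma-\sqrt\rho)^2}{1-\rho},\qquad 1-s^*=\frac{\sqrt{\sigma\rho}-\rho}{1-\rho}.
$$

With two outcomes, the seller therefore gains at most $O(1)$ by offering partial or multiple versions. With more outcomes, it is optimal up to $O(1)$ to move the buyers to the normalized geometric mean of $\rho$ and $\sigma$, provided her string contains a substring that does so.

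### C. Aware players

We now drop (A2)–(A4). The statistical model in (A1) is a common prior, $R_1$ is common knowledge, and all players are volatility-neutral.

Before inspecting her private data, the seller publicly commits to a *scheme*. This is a set of buyers together with a possibly random rule that maps her string to one message per buyer. Messages come from finite sets and are seen only by their recipients. Selling substrings is a special case.

With or without the sale, the players play a Bayes–Nash equilibrium, which exists because the game is finite. It need not be symmetric. The utilities in (2) and (3) are now expectations given the public string, so all players agree on the price bounds.

**Theorem 4.** *Fix $K\ge2$ and $c>0$, and put*

$$
\varepsilon^2=\frac1{R+K}-\frac1{R_1+K},\qquad W=\frac{K-1}{4}\,N\varepsilon^2. \tag{10}
$$

*Consider any sequence of markets with $\min_w\rho_w\ge c$, $R\to\infty$ and $N\varepsilon^2\to\infty$.*

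*(a) Uniformly over all schemes and all equilibria, $S\le(1+o(1))W$.*

*(b) There is an explicit scheme, sending one recommended bet to each of $\lceil N\sqrt\varepsilon\rceil-1$ buyers, for which $S\ge(1-o(1))W$ and $\Psi_{\max}\ge(1-o(1))W$ uniformly over all equilibria. In particular, this sale is eventually feasible.*

In this regime the value is approximately linear in $R_1-R$ for small private samples. For large ones it saturates at $(K-1)N/[4(R+K)]$.

## IV. Discussion

Competition among buyers drives these results. Once they are numerous enough to spread their bets over all outcomes, they do no better than by copying the average opponent, and in a finite pool that strategy cannot win. The seller does best by limiting how far the aggregate bet moves. In Theorem 4 it moves halfway from the public belief to her own.

The game, the subjective equilibrium and the pricing principle come from [1] and its precursor [2]. The following work is also closely related.

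- **Dispersal games.** For identical risk-neutral players who share the reward of a site, the symmetric equilibrium is the unique ideal free distribution [3]. The volatility-neutral case of Theorem 1 is a variant of this fact. The new point is the variance penalty, which couples the outcomes.
- **Parimutuel betting.** Equation (7) is a parimutuel equilibrium in the sense of Eisenberg and Gale [4], with the crowd's bets held fixed. Competition among informed bettors facing a crowd is studied in [5]. The square-root allocation in Theorem 3(c) goes back to Isaacs's rule for a single large bettor [6]. We use it to bound and attain the gains from selling to competing unit bettors. Moffitt and Ziemba [7] show that a coordinated syndicate profits from a crowd that randomizes independently, an effect related to Theorem 2(a).
- **Information in congestion games.** In nonatomic routing, the advantage of informed players disappears above a threshold fraction [8]. In Theorem 3(b) it becomes a strict loss.
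- **Selling and designing signals.** Limiting competition among buyers through personalized noise is an idea of Admati and Pfleiderer [9]. Koessler, Scarsini and Tomala [10] show that direct recommendations can implement an outcome in all equilibria of nonatomic games with a strictly concave potential. Appendix D uses a quantitative finite-player argument in the same spirit.

Some questions remain open. We have no analogue of (5) for $K\ge3$, and our pricing formulas do not cover volatility aversion. The benchmark in (2) is the absence of any sale, so we do not model separate bargaining with each buyer. Theorem 4 also relies on compulsory entry, since aware outsiders expect to lose.

## V. Methods

### A. The pricing game

Let the players randomize independently with strategies $p_1,\dots,p_N$, and let $x=N^{-1}\sum_jp_j$ be the aggregate bet. Fix a player $i$, and let $X_w$ count her opponents who bet on $w$. If she uses a strategy $z$, possibly different from $p_i$, her expected payoff given $w$ is

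$$
v_w=z_wI_w-1+(1-z_w)\,\mathbb P(X_w=0)=z_wg_w-\mathbb P(X_w>0), \tag{11}
$$

where

$$
I_w=\mathbb E\frac N{1+X_w}=N\int_0^1\prod_{j\ne i}(1-p_{j,w}u)\,du,\qquad g_w=I_w-\mathbb P(X_w=0). \tag{12}
$$

**Lemma 5.** *(i) If $z$ is the average of the opponents' strategies, then $v_w\le0$ for every $w$. The inequality is strict for some $w$ unless the opponents' strategies all coincide.*

*(ii) For every $z$ and $w$,*

$$
v_w\ge\frac{z_w}{x_w+1/N}-1, \tag{13}
$$

$$
\left|1/g_w-x_w\right|\le3/N. \tag{14}
$$

*If $x_w$ is bounded away from zero, then also*

$$
v_w=z_w/x_w-1+O(1/N). \tag{15}
$$

*Proof.* Let $\bar p$ be the opponents' average. The arithmetic–geometric mean inequality gives

$$
\bar p_wI_w\le1-(1-\bar p_w)^N,\qquad \mathbb P(X_w=0)\le(1-\bar p_w)^{N-1}.
$$

The first inequality is strict unless the numbers $p_{j,w}$, $j\ne i$, are equal. Substituting in (11) proves (i).

Since $\mathbb EX_w\le Nx_w$, Jensen's inequality gives $I_w\ge1/(x_w+1/N)$, and (13) follows. Next, $\mathbb P(X_w=0)\le I_w/N$, so $(1-1/N)I_w\le g_w\le I_w$. Therefore

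$$
\frac{Nx_w-1}{N-1}\le\bar p_w\le\frac1{I_w}\le\frac1{g_w}\le\frac{Nx_w+1}{N-1}.
$$

This gives (14), because $2/(N-1)\le3/N$. Finally, (15) follows from (11), (14) and $\mathbb P(X_w=0)\le g_w/(N-1)$. ∎

### B. Nash equilibrium at one level

Consider a level with parameters $(\tau,\kappa)$ whose perceived game has $n$ identical players, all other strategies being fixed. If these $n$ players all use $q$, then $g_w$ and $v_w$ depend on $q$ only through $q_w$. We write them as $g_w(q_w)$ and $v_w(q_w)$.

By (11), the utility (1) is concave in the player's own strategy. At $z=q$, its derivative with respect to $z_w$ is $\pi_wg_w(q_w)$, where

$$
\pi_w=\tau_w\left[1-2\kappa\,(v_w(q_w)-\bar v)\right],\qquad\sum_w\pi_w=1.
$$

Hence $q$ is a symmetric equilibrium if and only if, for some $\mu$,

$$
\pi_wg_w(q_w)\le\mu\quad\text{for all }w,\qquad\text{with equality if }q_w>0. \tag{16}
$$

Some $\pi_w$ is positive and every $g_w$ is positive, so $\mu>0$.

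### C. Summary of computational procedure

1. Solve (16) with $n=N$ and $\tau=\rho$ to obtain $p$.
2. Take the seller's best response to $p$. This gives the profile before the sale.
3. Solve (16) level by level, in order of increasing information. This gives the profile after the sale.
4. Evaluate (2).

For volatility-neutral players, let $V_1$ be the seller's utility before the sale. She could copy $p$ and earn zero, so $V_1\ge0$. Every other player has utility $-V_1/(N-1)$. If $V_m$ is an informed player's utility after a full sale, then

$$
S=mV_m-\frac{N-m}{N-1}V_1,\qquad \Psi_{\max}=(m-1)\Big(V_m+\frac{V_1}{N-1}\Big). \tag{17}
$$

## Appendix A: Existence and uniqueness of the equilibrium

**Lemma A.1.** *The function $v_w(\cdot)$ is nondecreasing. If $n\ge2$, the function $g_w(\cdot)$ is strictly decreasing.*

*Proof.* Suppose $A$ of the $n$ identical players and $Y$ of the others bet on the realized outcome $w$. The group's total payoff is $NA/(A+Y)-n$ if $A+Y>0$, and zero otherwise. This is nondecreasing in $A$, including when $Y=0$, where it jumps from $0$ to $N-n$. Its expectation is $n\,v_w(q_w)$, with $A\sim\mathrm{Bin}(n,q_w)$ independent of $Y$. This proves the first claim.

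For the second, write $g_w=\mathbb E\varphi(X_w)$, where $\varphi(0)=N-1$ and $\varphi(k)=N/(k+1)$ for $k\ge1$. Since $N\ge3$, $\varphi$ is strictly decreasing. Moreover, $X_w$ is the sum of $Y$ and an independent $\mathrm{Bin}(n-1,q_w)$ variable. ∎

*Proof of Theorem 1.* We proceed upward through the levels. The utility is continuous, and it is concave in the player's own strategy. Kakutani's theorem, applied to the best responses against a common strategy $q$, gives a symmetric equilibrium.

Let $n\ge2$, and suppose $q\ne q'$ both satisfy (16). Primes denote quantities evaluated at $q'$. We may assume $\bar v'\ge\bar v$. By Lemma A.1,

$$
\pi'_w\ge\pi_w\qquad\text{whenever }q'_w\le q_w. \tag{A.1}
$$

Choose $k$ with $q'_k<q_k$. Then $q_k>0$, so $\pi_k=\mu/g_k>0$. By (A.1) and Lemma A.1,

$$
\mu'\ge\pi'_kg'_k>\pi_kg_k=\mu.
$$

For every $w$ with $q'_w>q_w$, we then have

$$
\pi'_w=\mu'/g'_w>\mu/g_w\ge\pi_w.
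$$

At least one such $w$ exists. Together with (A.1), this contradicts $\sum_w\pi'_w=\sum_w\pi_w=1$.

Now let $n=1$ and $\kappa>0$. Changing the strategy by $d\ne0$, with $\sum_wd_w=0$, changes $v$ by the vector $(g_wd_w)_w$. This vector has entries of both signs, so its variance under $\tau$ is positive. The utility is therefore strictly concave on the simplex and has a unique maximizer.

Finally, when $n=N$, symmetry and the zero-sum property give $v_w(q_w)=0$. Thus $\pi=\rho$, and (16) does not involve $\lambda$. ∎

## Appendix B: Calculation of the exact threshold

### 1. Proof of Theorem 2(a)

A volatility-neutral player whose best response has full support is indifferent among all strategies. Her utility equals that of copying the average of her opponents. Her belief has positive entries, so Lemma 5(i) gives the claim. ∎

### 2. Proof of Theorem 2(b) for $0<p<1$

For $0\le j\le N-1$, let $j$ players bet Heads and let the rest use $p$. Denote by $F(j)$ the utility, under $\sigma$, of one of the latter. By (11) and (12), her expected payoffs given Heads and given Tails are

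$$
\begin{aligned}
-a_j&=Np\int_0^1(1-u)^j(1-pu)^{N-1-j}\,du-1+r^N\mathbf 1_{\{j=0\}},\\
b_j&=Nr\int_0^1(1-ru)^{N-1-j}\,du-1+p^{N-j}.
\end{aligned}
$$

These agree with (4) by the zero-sum property, and $a_0=b_0=0$. The integrands are geometric sequences in $j$. It follows that $a_j$ is strictly increasing and concave, and $b_j$ is strictly increasing and strictly convex. Hence the right-hand side of (5) increases with $m$, and

$$
F(j)=(1-\sigma)b_j-\sigma a_j
$$

is convex, with $F(0)=0$. Each of the $j$ Heads bettors has utility $-(N-j)F(j)/j$.

The quantity $F(1)$ is strictly decreasing in $\sigma$. It vanishes at $\sigma=\rho$, where a player is indifferent against $p$. Hence $F(1)<0$. Before the sale, the seller bets Heads and every outsider gets $F(1)$.

Let $q$ be the informed players' strategy after the sale. If $q\le p$, Lemma A.1 gives

$$
\sigma g_H(q)>\rho\, g_H(p)=(1-\rho)g_T(1-p)>(1-\sigma)g_T(1-q).
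$$

Heads is then the only best response, which contradicts $q\le p<1$. Thus $q>p$. We distinguish two cases.

- **$F(m)\le0$.** Convexity gives $F(m-1)\le0$. If all $m$ informed players bet Heads, each has nonnegative utility, while deviating to $p$ gives $F(m-1)$. Heads is therefore at least as good as the strict mixture $p$, and hence at least as good as Tails. By Theorem 1, $q=1$, and each outsider gets $F(m)$.
- **$F(m)>0$.** If $q=1$, each outsider gets $F(m)>0$. If $p<q<1$, the informed players lose by part (a), so the outsiders again gain.

The outsiders thus have positive utility exactly when $F(m)>0$. By (3) and $F(1)<0$, we have $S\ge0$ exactly when $F(m)\le F(1)$, which is (5). In that case $V_m>0$, so $\Psi_{\max}>0$ by (17).

To obtain (6), substitute

$$
a_1=\frac{r-r^N}{(N-1)p},\qquad a_2=\frac{2\left[r((N-1)p-1)+r^N\right]}{(N-1)(N-2)p^2}.
$$

Both follow from (4) and the identity $\mathbb E[1/(j+\mathrm{Bin}(N-j,p))]=\int_0^1u^{j-1}(r+pu)^{N-j}du$. ∎

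### 3. Proof of Theorem 2(b) for $p\in\{0,1\}$

This argument works for every $\sigma\in(0,1)$, so we may relabel the outcomes and take $p=0$. Then

$$
F(j)=(1-\sigma)\frac{j}{N-j}-\sigma\mathbf 1_{\{j>0\}}.
$$

Before the sale, each outsider gets $\min\{F(0),F(1)\}$. Every $F(j)$ with $j\ge2$ is strictly larger. After the sale she gets $\mathbb EF(\mathrm{Bin}(m,q))$, so $S<0$ if $q>0$. If $q=0$, then Tails is also a best response before the sale. Hence $V_1=V_m=0$ and $\Psi_{\max}=0$. ∎

## Appendix C: Large markets

### 1. Calculation of the aggregate bet

**Lemma C.1.** *We have $p=\rho+O(1/N)$. Suppose all buyers hold the same string, with belief $\tau+O(1/N)$, and $m/N=\theta+O(1/N)$. Then the aggregate bet after the sale is $x^*(\theta,\tau)+O(1/N)$. Moreover, $x_w^*\ge\frac12\min\{\rho_w,\tau_w\}$.*

*Proof.* At the lowest level, (14) and (16) give $\rho_w/\mu\le p_w+3/N$ for all $w$, and $\rho_w/\mu\ge p_w-3/N$ when $p_w>0$. The latter inequality is trivial when $p_w=0$. Summing over $w$ gives $1/\mu=1+O(1/N)$, so $p=\rho+O(1/N)$.

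Now take $\theta=m/N$ and belief exactly $\tau$. In the buyers' perceived game, the aggregate bet is $x=(1-\theta)p+\theta q$. With $\mu$ now the buyers' multiplier, we have $\tau_w/\mu\le x_w+3/N$ for all $w$, so $1/\mu$ is bounded. If $q_w>0$, then $|x_w-\tau_w/\mu|\le3/N$. In all cases $x_w\ge(1-\theta)p_w$, with equality if $q_w=0$. Hence

$$
x_w=\max\{(1-\theta)\rho_w,\ \tau_w/\mu\}+O(1/N).
$$

This remains true if $\theta$ and $\tau$ are changed by $O(1/N)$. The differences between these maxima and $x_w^*$ all have the same sign, and their sum is $O(1/N)$. So each is $O(1/N)$. The seller's actual strategy changes each $x_w$ by at most $1/N$.

Finally, summing (7) gives $1\le1-\theta+1/\Lambda$. Thus $x_w^*\ge\max\{(1-\theta)\rho_w,\theta\tau_w\}$, which gives the last claim. ∎

### 2. Calculation of the price bounds: proof of Theorem 3(a)

Before the sale, the aggregate bet is $\rho+O(1/N)$. By (15),

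$$
V_1=\Lambda_0-1+O(1/N),\qquad\Lambda_0=\max_w\sigma_w/\rho_w>1,
$$

and each outsider's utility is $O(1/N)$. After the sale, Lemma C.1 and (15) give the seller the utility $\max_w\sigma_w/x_w^*-1+O(1/N)$. They give each outsider $\sum_w\sigma_w\rho_w/x^*_w-1+O(1/N)$. Now apply (2) and (3). ∎

### 3. Calculation of the number of buyers: proof of Theorem 3(b)

Here $\tau=\sigma$. Since $\theta>0$, some maximum in (7) is attained by its second argument. Hence $\max_w\sigma_w/x_w^*=\Lambda$ and $V_m=\Lambda-1+O(1/N)$.

If $\theta\ge\theta_c$, then $\Lambda=1$ and $x^*=\sigma$. Consequently,

$$
\theta q_w=\sigma_w-(1-\theta)\rho_w+O(1/N)\ge(\theta-\theta_c)\rho_w-O(1/N).
$$

For $m\ge N\theta_c+C$ with $C$ large, $q$ therefore has full support. Also $q\ne p$ for large $N$, because $\sigma\ne\rho$. Theorem 2(a) gives $V_m<0$, and (17) gives $S<0$.

Suppose $\theta<\theta_c$. By (17), it suffices to show that $mV_m>V_1$. Since $|x^*_w-\rho_w|\le\theta$, there is $\theta_0>0$ such that $\Lambda-1\ge\frac23(\Lambda_0-1)$ for $\theta\le\theta_0$. In this range, $mV_m\ge2V_m>V_1$ for large $N$.

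For the remaining range, choose $k$ with $\sigma_k=(1-\theta_c)\rho_k$. Summing (7) gives

$$
1\ge(1-\theta)\rho_k+\frac{1-\sigma_k}{\Lambda}=\sigma_k+(\theta_c-\theta)\rho_k+\frac{1-\sigma_k}\Lambda.
$$

Hence $\Lambda-1\ge1-1/\Lambda\ge(\theta_c-\theta)\rho_k$. For $\theta_0N\le m\le N\theta_c-C$, we obtain $mV_m\ge\theta_0\rho_kC-O(1)$, where the error does not depend on $C$. This exceeds $V_1$ when $C$ is large. ∎

### 4. Calculation of the largest gains: proof of Theorem 3(c)

For $s>0$, $\alpha,\beta\ge0$ and $y>0$ with $y\ge s\beta$,

$$
s\left(\frac{\alpha\beta}y+y\right)\ge\alpha+s^2\beta-\big(\sqrt\alpha-s\sqrt\beta\big)_+^2. \tag{C.1}
$$

Indeed, if $\sqrt\alpha\ge s\sqrt\beta$, the right-hand side equals $2s\sqrt{\alpha\beta}$. Otherwise the left-hand side increases on $y\ge s\beta$ and equals $\alpha+s^2\beta$ at the endpoint. For $\alpha,\beta>0$, equality holds at $y=\max\{s\beta,\sqrt{\alpha\beta}\}$.

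Take any sale. Put $s=(N-m)/N$ and $y_w=x_w+1/N\ge sp_w$. The outsiders have nonpositive utility before the sale, so (3) and (13) give

$$
S/N\le s-s\sum_w\sigma_wp_w/y_w.
$$

Sum (C.1) over $w$ with $(\alpha,\beta)=(\sigma_w,p_w)$, and use $\sum_wy_w=1+K/N$. This yields

$$
S/N\le\sum_w\big(\sqrt{\sigma_w}-s\sqrt{p_w}\big)_+^2-(1-s)^2+K/N\le D(\sigma\|p)+K/N.
$$

By Lemma C.1, $D(\sigma\|p)=D(\sigma\|\rho)+O(1/N)$.

Let $h(s)$ be the bracket in (8). Then $h(0)=0$ and

$$
h'(s)=2\Big(1-\sum_w\max\{s\rho_w,\sqrt{\sigma_w\rho_w}\}\Big).
$$

The sum is convex and nondecreasing in $s$. Since $\sigma\ne\rho$, it is below one at $s=0$ and above one at $s=1$. So $h$ has a unique maximizer $s^*\in(0,1)$, at which the sum equals one, and $h(s^*)>0$. It follows that

$$
x^*_w(1-s^*,\tau^*)=\max\{s^*\rho_w,\sqrt{\sigma_w\rho_w}\}.
$$

These values give equality in (C.1) with $(\alpha,\beta)=(\sigma_w,\rho_w)$. Therefore

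$$
s^*\Big(1-\sum_w\sigma_w\rho_w/x_w^*\Big)=h(s^*)=D(\sigma\|\rho).
$$

Lemma C.1 and the calculation in Section C.2 now give $S=ND(\sigma\|\rho)+O(1)$.

Finally, let $K=2$ and $\sigma>\rho$. The two maxima sum to one, whereas $s^*<1$ and $\sum_w\sqrt{\sigma_w\rho_w}<1$. So they are attained by different arguments: $x_H^*=\sqrt{\sigma\rho}$ and $x_T^*=s^*(1-\rho)$. Solving for $s^*$ and substituting in $h$ gives the stated formulas. The same vector satisfies (7) with $\tau=\sigma$ and $\Lambda=\sqrt{\sigma/\rho}>1$, because $(1-\sigma)/\Lambda<1-\sqrt{\sigma\rho}$. Hence the full sale also attains the bound. ∎

## Appendix D: Aware players

In this appendix, implied constants depend only on $K$ and $c$. The hypotheses imply $\varepsilon\to0$ and $W\to\infty$.

### 1. The seller's belief

Put $M=R+K$, $\ell=R_1-R$ and $\delta=\sigma-\rho$. Given the public string, the private counts are Dirichlet–multinomial. Their mean is $\ell\rho$, and their covariance matrix is $\frac{\ell(M+\ell)}{M+1}(\operatorname{diag}\rho-\rho\rho^{\mathsf T})$. The vector $\delta$ is the centered count vector divided by $M+\ell$. Hence

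$$
\mathbb E\delta=0,\qquad\mathbb E\,\delta_k\delta_w=\gamma\rho_w(\mathbf 1_{\{k=w\}}-\rho_k),\qquad\gamma=\frac{M}{M+1}\varepsilon^2. \tag{D.1}
$$

In particular, $\mathbb E\sum_w\delta_w^2/\rho_w=(K-1)\gamma$.

Reveal the private observations one at a time. The probability assigned to $w$ is a martingale whose $j$th increment is at most $1/(M+j)$ in absolute value, and $\sum_{j=1}^\ell(M+j)^{-2}\le\varepsilon^2$. The Azuma–Hoeffding inequality gives

$$
\mathbb P(|\delta_w|>u)\le2e^{-u^2/(2\varepsilon^2)},\qquad\text{and hence}\qquad\mathbb E|\delta|^3=O(\varepsilon^3). \tag{D.2}
$$

### 2. Utilities before the sale

**Lemma D.1.** *In any equilibrium without a sale, the total utility of any set of players lies in $[-2K,2K]$.*

*Proof.* Let $x^\circ$ be $1/N$ times the sum of the uninformed players' strategies. Whatever the private string, the aggregate bet on $w$ is at most $x_w^\circ+1/N$. By (13), any player who always bets on $w$ gets at least $\rho_w/(x_w^\circ+2/N)-1$. The denominators sum to at most $1+2K/N$, so some $w$ yields at least $-2K/N$. Every equilibrium utility is therefore at least $-2K/N$. The utilities sum to zero, which proves the claim. ∎

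### 3. Upper bound: proof of Theorem 4(a)

An outsider can deviate to the strategy $\rho$. Condition on the seller's string, all messages and all other bets. The outcome then has law $\sigma$, and $\sum_w(1+X_w)=N+K-1$. Put $B=\sum_w\sqrt{\sigma_w\rho_w}\le1$. By Cauchy–Schwarz, her conditional expected payoff is at least

$$
\sum_w\frac{N\sigma_w\rho_w}{1+X_w}-1\ge\frac{NB^2}{N+K-1}-1\ge B^2-1-\frac KN.
$$

By (3) and Lemma D.1, $S\le N\,\mathbb E(1-B^2)+3K$. Moreover,

$$
1-B^2\le2(1-B)=\sum_w\frac{\delta_w^2}{(\sqrt{\sigma_w}+\sqrt{\rho_w})^2}=\sum_w\frac{\delta_w^2}{4\rho_w}+O(|\delta|^3).
$$

By (D.1) and (D.2),

$$
S\le\tfrac14(K-1)N\gamma+O(N\varepsilon^3)+3K=(1+o(1))W.\qquad∎
$$

### 4. The selling scheme

Let $m=\lceil N\sqrt\varepsilon\rceil$ and $\theta=m/N$. Then $m\to\infty$ and $\theta\sim\sqrt\varepsilon$. Let $\mathcal G$ be the event that $|\delta_w|\le\theta\rho_w$ for all $w$. By (D.2), $\mathbb P(\mathcal G^c)\le2Ke^{-c^2/(2\varepsilon)}$, which is smaller than every power of $\varepsilon$. Define the probability vectors

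$$
t=\rho+\frac{\delta}{2\theta}\mathbf 1_{\mathcal G},\qquad y=(1-\theta)\rho+\theta t=\rho+\frac\delta2\mathbf 1_{\mathcal G}.
$$

Their entries are at least $c/2$. **The scheme sends each of the $m-1$ buyers an independent draw from $t$.**

Fix any equilibrium after the sale. Conditionally on $\sigma$, the bets and the outcome are independent, so Lemma 5 applies. Let $x=x(\sigma)$ be the average of the players' conditional betting distributions. Put $\tilde x_w=x_w+1/N$ and $Z^2=\mathbb E|\tilde x-y|^2$.

**Lemma D.2.** *We have $Z=O(\varepsilon^2+N^{-1/2})$, and hence $Z=o(\varepsilon)$.*

*Proof.* Assign each player a reference strategy. Outsiders use $\rho$, buyers follow their recommendation, and the seller bets according to $t$. Given $\sigma$, the reference strategies average to $y$.

Each equilibrium utility is at least the utility of deviating to the reference strategy, and the equilibrium utilities sum to zero. Summing (13) over the players gives $\mathbb E\sum_w\sigma_wy_w/\tilde x_w\le1$. We insert the identity

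$$
\frac{y_w}{\tilde x_w}=1-\frac{\tilde x_w-y_w}{y_w}+\frac{(\tilde x_w-y_w)^2}{\tilde x_wy_w}.
$$

With $\psi_w=\sigma_w/y_w-1$, and using $\sum_w(x_w-y_w)=0$, we obtain

$$
\mathbb E\sum_w\frac{\sigma_w(\tilde x_w-y_w)^2}{\tilde x_wy_w}\le\mathbb E\sum_w\psi_w(x_w-y_w)+O(1/N). \tag{D.3}
$$

Once $\theta\le1/2$, we have $\sigma_w\ge c/2$ on $\mathcal G$. Also $\tilde x_wy_w\le2$. The left-hand side of (D.3) is therefore at least $\frac c4Z^2-O(\varepsilon^4)$.

The variable $\psi_w$ is bounded, and on $\mathcal G$ it equals $\delta_w/(2\rho_w)+O(\delta_w^2)$. By (D.1) and (D.2), $d_w:=\mathbb E\psi_w=O(\varepsilon^2)$, and

$$
\Gamma_{kw}:=\mathbb E\left[t_k(\psi_w-d_w)\right]=\frac{\gamma(\mathbf 1_{\{k=w\}}-\rho_k)+O(\varepsilon^3)}{4\theta}.
$$

Thus $\Gamma_{kw}\le\Gamma_{kk}$ for all $k$ and $w$ once $\varepsilon$ is small.

On the right-hand side of (D.3), write $\psi=d+(\psi-d)$. The term containing $d$ is $O(\varepsilon^2Z+1/N)$. For the other term, note that $x-y$ is the average over players of the actual strategy minus the reference strategy. There are three kinds of contribution.

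- An outsider contributes zero, since both her strategies are independent of $\sigma$ and $\psi-d$ is centered.
- The seller contributes $O(1/N)$.
- A buyer who answers the recommendation $k$ by betting on $w$ with probability $f(w|k)$ contributes $N^{-1}\sum_{k,w}f(w|k)(\Gamma_{kw}-\Gamma_{kk})\le0$.

Hence $Z^2=O(\varepsilon^2Z+\varepsilon^4+1/N)$, which gives the first claim. The second follows from $N\varepsilon^2\to\infty$. ∎

### 5. Lower bound: proof of Theorem 4(b)

The seller and each buyer can deviate to the reference strategy. By (13) and the convexity of $u\mapsto1/u$, each of them has equilibrium utility at least

$$
\mathbb E\sum_w\frac{\sigma_wt_w}{\tilde x_w}-1\ \ge\ \mathbb E\Big[\sum_w\frac{\sigma_wt_w}{y_w}-1\Big]-\mathbb E\sum_w\frac{\sigma_wt_w}{y_w^2}(\tilde x_w-y_w). \tag{D.4}
$$

Since $\sigma$, $t$ and $y$ each sum to one,

$$
\sum_w\frac{\sigma_wt_w}{y_w}-1=\sum_w\frac{(\sigma_w-y_w)(t_w-y_w)}{y_w}=\mathbf 1_{\mathcal G}\,\frac{1-\theta}{4\theta}\sum_w\frac{\delta_w^2}{y_w}.
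$$

We have $y_w=\rho_w(1+O(\theta))$, so by (D.1) the expectation of this quantity is $(1+o(1))(K-1)\varepsilon^2/(4\theta)$.

For the last term of (D.4), we use $\sigma_wt_w/y_w^2=1+O(|\delta|/\theta)$ and $\sum_w(\tilde x_w-y_w)=K/N$. By Cauchy–Schwarz and Lemma D.2, that term is

$$
O(\varepsilon Z/\theta+1/N)=o(\varepsilon^2/\theta).
$$

Each of the $m=\theta N$ informed players thus has utility at least $(1-o(1))W/m$ after the sale. By Lemma D.1, any group of them had total utility at most $2K=o(W)$ before it. Summing over all $m$ gives $S\ge(1-o(1))W$. Summing over the $m-1$ buyers gives $\Psi_{\max}\ge(1-o(1))W$. None of the estimates depends on the equilibria chosen. ∎
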